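# Cohypomonotone Problems with Large $|\rho|L$ Need Exponentially Many Noisy or Fixed-Precision Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal point algorithm solves $\rho$-comonotone inclusions for every $\rho<0$, whereas the known efficient methods that only evaluate a general $L$-Lipschitz operator require $\rho>-1/L$. We show that some restriction on $|\rho|L$ is unavoidable when evaluations are noisy or are made in fixed precision. For every large $n$ we construct cohypomonotone equations whose dimension and parameter $|\rho|L$ are polynomial in $n$. Every randomized algorithm needs $2^{\Omega(n)}$ evaluations to solve them to inverse-polynomial accuracy, although $\mathcal O(\log n)$ proximal steps suffice. The bound holds under additive Gaussian noise as small as $2^{-n}$, and for exact evaluations at points with $n$ binary digits after the point. The hard operators are bi-Lipschitz bijections, so they have a unique zero and satisfy a global error bound. The construction hides a hard Brouwer problem inside an invertible map by means of reversible computation. Exact evaluations at points of unlimited precision, and constant values of $|\rho|L$, are not covered.

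## 1 Introduction

Cohypomonotone operators, and the larger class satisfying the weak Minty variational inequality (MVI), are a standard model for tractable nonmonotone games. Both classes are governed by a parameter $\rho<0$. For the proximal point algorithm the size of $|\rho|$ is no obstacle, since a larger stepsize compensates for it. Methods that only evaluate an $L$-Lipschitz operator have instead required an upper bound on $|\rho|L$. This bound has been raised from $1/8$ (Diakonikolas et al., 2021) to $1/2$ (Lee & Kim, 2021; Pethick et al., 2022), then to $1-1/e$ (Fan et al., 2024), and finally to $1$ (Alacaoglu et al., 2024).

Pethick, Mavrothalassitis & Cevher (2025) cover the range $|\rho|L<1$ with a number of evaluations per proximal step that does not depend on the accuracy. Their analysis isolates the origin of the restriction. The outer halfspace projection works for every $\rho$, and only the inner loop that approximates the resolvent needs a stepsize below $1/L$. Their lower bound concerns the relaxed proximal point algorithm with a given stepsize, so it leaves room for a better inner solver. This raises the following question:

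*Can cohypomonotone problems be solved for every $\rho$ with a number of evaluations that is polynomial in $|\rho|L$, the dimension and the inverse accuracy?* (⋆)

The usual counterexamples do not decide (⋆), because they are affine and can be learned from $d+1$ accurate evaluations. Nor do the exponential lower bounds for Brouwer fixed points, which provide no inequality of monotone type between pairs of points.

We answer (⋆) in the negative for stochastic and for fixed-precision oracles.

**Table 1:** Results for Lipschitz cohypomonotone problems.

| Reference | Range | Oracle | Conclusion |
|---|---|---|---|
| Combettes & Pennanen (2004) | every $\rho$ | resolvent | convergence |
| Pethick et al. (2025) | $\lvert\rho\rvert L<1$ | exact | polynomial complexity |
| Alacaoglu et al. (2024) | $\lvert\rho\rvert L<1$ | stochastic | polynomial complexity |
| Gorbunov et al. (2023) | $\lvert\rho\rvert L\ge1/2$ | exact | extragradient can fail |
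| **This paper** | $\lvert\rho\rvert L,\ d\le n^{\mathcal O(1)}$ | stochastic or $n$-digit | every algorithm needs $2^{\Omega(n)}$ calls |

Our contributions are the following.

(i) **Exponential lower bound.** Theorem 6.1 applies to all adaptive randomized algorithms that use these oracles. There is no span assumption and no bound on computation or on the norm of the queries.

(ii) **Separation from proximal methods.** On the same instances, each exact proximal step halves the distance to the solution. Hence approximating one proximal step to constant relative accuracy takes exponentially many calls to these oracles (Corollary 6.3).

(iii) **Hardness under strong regularity.** The hard operators are bijections with a Lipschitz inverse. The result extends to constrained problems and to two-player general-sum games in which each loss is strongly convex in the player's own action (Section 7).

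## 2 Related work

Proximal methods for cohypomonotone operators were developed by Combettes & Pennanen (2004) and Bauschke et al. (2021), among others. The negative results for this class that we know of concern particular methods (Pethick et al., 2022; Gorbunov et al., 2023; Pethick et al., 2025). Under the Minty condition, cutting-plane methods have complexity polynomial in the dimension (Anagnostides et al., 2025; Soleymani et al., 2026). This is why (⋆) allows dependence on the dimension.

Without a monotonicity-type assumption, exponential query lower bounds are known for fixed points (Hirsch et al., 1989; Babichenko, 2016) and for min-max problems (Daskalakis et al., 2021; Bernasconi et al., 2026). We use Babichenko's theorem as a black box.

Several of our tools are classical:

- Realizing an injective map by a few shears goes back to Klee (1955).
- Clearing a workspace by reversing a computation is due to Bennett (1973). Borrowing occupied memory and then restoring it is the idea of catalytic computation (Buhrman et al., 2014).
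- Our decoder uses the extension formula of McShane (1934).
- The matrix in Appendix A is an erasure-robust frame in the spirit of Fickus & Mixon (2012).

To our knowledge, the selection rule of Lemma 4.3 and the reduction built on it are new.

## 3 Preliminaries

We seek $z\in\mathbb R^d$ with $0\in Sz:=Fz+Az$. The Euclidean norm is written $\|\cdot\|$ and the maximum norm $|\cdot|$.

**Assumption 3.1.**

(i) *$F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz.*

(ii) *$A$ is maximally monotone.*

(iii) *$S$ has a zero and is maximally $\rho$-comonotone, meaning that $S^{-1}-\rho\,\mathrm{id}$ is maximally monotone. In particular,*
$$\langle v-v',z-z'\rangle\ge\rho\|v-v'\|^2\qquad\forall (z,v),(z',v')\in\operatorname{gph}S .$$

For $\rho<0$ this property is called cohypomonotonicity. It implies the weak MVI, which asks for the inequality only when $z'$ is a solution and $v'=0$.

**Example 3.2** (bi-Lipschitz equations). Let $A=0$ and let $F$ be a bijection with
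$$\tau\|z-z'\|\le\|Fz-Fz'\|\le\|z-z'\|. \tag{1}$$
Then $F^{-1}+\tau^{-1}\mathrm{id}$ is monotone and continuous on $\mathbb R^d$, so Assumption 3.1 holds with $L=1$ and $\rho=-1/\tau$. The zero $z^\star$ is unique, and the error bound $\|Fz\|\ge\tau\|z-z^\star\|$ holds.

For $\gamma=3/\tau$, the resolvent $\bar z=J_{\gamma F}(z)$ is the fixed point of the contraction $\bar z\mapsto F^{-1}((z-\bar z)/\gamma)$. It satisfies
$$\|z-z^\star\|\ge\gamma\|F\bar z\|-\|\bar z-z^\star\|\ge2\|\bar z-z^\star\|. \tag{2}$$

**Definition 3.3.** A *call of precision $n$* is either of the following.

(i) *Stochastic call.* The algorithm picks any $z\in\mathbb R^d$ and receives $Fz+\sigma\zeta$. Here $\sigma\ge2^{-n}$ is fixed and $\zeta$ is a fresh standard Gaussian vector.

(ii) *Fixed-precision call.* The algorithm picks $z\in2^{-n}\mathbb Z^d$ and receives $Fz$ exactly.

We rely on one published lower bound, stated here after rescaling the cube.

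**Fact 3.4** (Babichenko, 2016, building on Hirsch et al., 1989). *There are absolute constants $L_0\ge1$ and $\epsilon_0,c_0\in(0,1]$ with the following property for all large $n$. Let $\mathcal G_n$ be the set of maps $g:[-1,1]^n\to[-1,1]^n$ that are $L_0$-Lipschitz in the maximum norm. Suppose a randomized algorithm finds, for every $g\in\mathcal G_n$ and with probability at least $1/2$, a point with $|g(x)-x|\le\epsilon_0$. Then it evaluates $g$ at least $2^{c_0n}$ times in the worst case.*

We call such a point an $\epsilon_0$-fixed point.

A map is *tame* if its Lipschitz constant in the maximum norm is $n^{\mathcal O(1)}$, with an absolute exponent. Bijections $(\Psi_\lambda)_{\lambda\in[0,1]}$ form a *tame family* if $(\lambda,x)\mapsto\Psi_\lambda(x)$ and $(\lambda,x)\mapsto\Psi_\lambda^{-1}(x)$ are both tame. Shears $(x,y)\mapsto(x+f(\lambda,y),y)$ with tame $f$ form a tame family. So does a composition of a bounded number of tame families.

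We write $[x]_r$ for the coordinatewise projection of $x$ onto $[-r,r]$, and $\mathbf 1$ for the all-ones vector.

## 4 Construction of the hard instances

We want a bi-Lipschitz bijection for which it is hard to find an input mapped near a given target. The starting point is a coordinatewise squeeze that moves most real numbers close to an integer. For most inputs, its output is far from a target whose coordinates are evenly spread modulo one.

The exceptional inputs are easy to find, so we first shift the input by an amount that depends on the input itself. No continuous rule for the shift always avoids the exceptional set. We will arrange, however, that any failure reveals an $\epsilon_0$-fixed point.

An input-dependent shift destroys injectivity. We restore it by recording the shift in the space that the squeeze has vacated. Doing this invertibly requires a workspace that is nearly zero. We borrow one from a second squeeze with a secret random shift, and undo that squeeze afterwards. On typical inputs the secret then affects the output only by an exponentially small amount.

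Throughout, $n$ is large and
$$h=2n,\qquad q=nh,\qquad m=n^2,\qquad r_j=2^{5-j}\quad(j=1,\dots,h).$$
Thus $r_1=16$ and $r_h=32\cdot4^{-n}$. A number $\eta$ with $n^{-\mathcal O(1)}\le\eta\le1/32$ is fixed in Lemma 4.3. A vector in $\mathbb R^m$ is **good** if more than $m/2$ of its coordinates are at distance at least $\eta$ from $\mathbb Z+\frac12$.

The squeeze $\psi:\mathbb R\to\mathbb R$ is the odd continuous function that is linear on $[0,\frac12-\eta]$ and on $[\frac12-\eta,\frac12]$ and satisfies
$$\psi(\tfrac12-\eta)=\tfrac1{16},\qquad\psi(x+1)=\psi(x)+1 .$$
Its slopes lie in $[1/8,1/\eta]$, and $|\psi(x)-x|\le1/2$. It acts on vectors coordinatewise. It sends more than half of the coordinates of a good vector to within $1/16$ of $\mathbb Z$.

**Storing a number.** Fix an amplitude $\lambda\in[0,1]$, and call level $j$ *active* if $r_j\le16\lambda$. We say that $u=(u_1,\dots,u_h)\in(\mathbb R^m)^h$ *encodes* $t\in[-\lambda,\lambda]$ at amplitude $\lambda$ if, for every active $j$, more than half of the coordinates of $u_j$ are within $r_j/16$ of $t+r_j\mathbb Z$.

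**Lemma 4.1** (Decoder). *There is a $3$-Lipschitz function $D:[0,1]\times(\mathbb R^m)^h\to\mathbb R$ with $D(0,\cdot)=0$ such that $|D(\lambda,u)-t|\le r_h$ whenever $u$ encodes $t$ at amplitude $\lambda$.*

Let $\mathcal S$ be the space of arrays $s=(s_{pj})_{p\le q,\,j\le h}$ with blocks $s_{pj}\in\mathbb R^m$. For a shift $\kappa\in([-1,1]^m)^h$, define $E_{\lambda,\kappa}(b,s)=(b',u)$ on $\mathbb R^q\times\mathcal S$ by
$$
\begin{aligned}
u_{pj}&=(1-\theta_j)s_{pj}+\theta_jr_j\,\psi(s_{pj}/r_j+\kappa_j)+[b_p]_\lambda\mathbf 1,\\
b'_p&=b_p-D(\lambda,u_p),
\end{aligned}\tag{3}
$$
where $\theta_j=\min\{1,16\lambda/r_j\}$ and $u_p=(u_{pj})_{j\le h}$. This map moves the content of $b$ into the array.

**Lemma 4.2** (Properties of (3)).

(i) *The maps $E_{\lambda,\kappa}$ form a tame family with $E_{0,\kappa}=\mathrm{id}$. This remains true when $\kappa$ depends on $b$, provided that each map $b\mapsto r_j\kappa_j(b)$ is tame.*

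(ii) *Suppose that $|b|\le\lambda$ and that $s_{pj}/r_j+\kappa_j$ is good for every $p$ and every active $j$. Then each $u_p$ encodes $b_p$ at amplitude $\lambda$, and $|b'|\le r_h$.*

**Choosing the shift.** The next lemma selects a single shift, described by only $n$ numbers, that serves all $q$ blocks of one level. The shifts of all levels are therefore described by $nh=q$ numbers, which is exactly what (3) can store.

**Lemma 4.3** (Selection). *There are a number $\eta$ with $n^{-\mathcal O(1)}\le\eta\le1/32$ and a matrix $R\in\mathbb R^{m\times n}$ with $|Rw|\le|w|/8$ such that the following holds. For each $g\in\mathcal G_n$ there is a tame map $w_g:(\mathbb R^m)^q\to[-1,1]^n$ that can be computed with $\mathcal O(\log n)$ evaluations of $g$. At every input $(s_1,\dots,s_q)$, either one of these evaluations is made at an $\epsilon_0$-fixed point, or*
$$s_p+Rw_g(s_1,\dots,s_q)\quad\text{is good for every }p .$$

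Split vectors in $\mathbb R^q$ as $b=(b^{(1)},\dots,b^{(h)})$ with $b^{(j)}\in\mathbb R^n$, and put
$$\Phi^{(j)}(s)=\tfrac{r_j}{16}\,w_g(s_{1j}/r_j,\dots,s_{qj}/r_j),\qquad\kappa_j(b)=R\,[16\,b^{(j)}/r_j]_1 .$$
Both $\Phi$ and $r_j\kappa_j$ are tame, because the factors $r_j$ cancel. Define
$$\Xi_\lambda(b,s)=E_{\lambda,\kappa(\hat b)}(\hat b,s),\qquad\hat b=b+[\Phi(s)]_\lambda . \tag{4}$$
By Lemma 4.2(i), this is a tame family with $\Xi_0=\mathrm{id}$. When $b=0$, it writes the shifts into the workspace, uses them, and then moves them into the array.

**Borrowing the workspace.** For a secret shift $\kappa^\star\in([0,1]^m)^h$ and a radius $B>0$, let
$$W(a,y)=2B\,E_{1,\kappa^\star}\big(\tfrac a{2B},\tfrac y{2B}\big).$$
The input is $x=(a,y,s)\in\mathbb R^q\times\mathcal S\times\mathcal S=\mathbb R^d$, where $d=q+2qhm$. Define $G_\lambda(x)$ in three steps:
$$(b,y')=W(a,y),\qquad(b',u)=\Xi_\lambda(b,s),\qquad G_\lambda(x)=\big(W^{-1}(b',y'),\,u\big). \tag{5}$$
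This is a tame family with $G_0=\mathrm{id}$.

Let $K=n^{\mathcal O(1)}$, $K\ge1$, bound the Lipschitz constants of $W$, $\Xi_\lambda$, $G_\lambda$ and their inverses, jointly in $\lambda$ and the input. Rescaling leaves the Lipschitz constants of $W$ and $W^{-1}$ unchanged. Hence $K$ can be chosen independently of $B$, $g$ and $\kappa^\star$. Now set
$$B=20K^2,\qquad\lambda(x)=\min\{1,(2-|x|/B)_+\},\qquad G(x)=G_{\lambda(x)}(x).$$

The target $x^\circ\in\mathbb R^d$ is zero except for block $(1,1)$ of its last array, which equals $(16i/m)_{i=1}^m$.

## 5 Analysis of the construction

We first show that $G$ is globally well conditioned, whatever $g$ and $\kappa^\star$ are.

**Proposition 5.1.** *The map $G$ is a bijection, and*
$$\tfrac1{2K}|x-x'|\le|G(x)-G(x')|\le K|x-x'| .$$
*Moreover, $|G(x)-x|\le K$ for all $x$, and $G(x)=x$ when $|x|\ge2B$.*

*Proof.* The function $\lambda(\cdot)$ is $1/B$-Lipschitz, which gives the upper bound. Comparing $G(x')$ with $G_{\lambda(x)}(x')$ gives
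$$|G(x)-G(x')|\ge(1/K-K/B)\,|x-x'|\ge\tfrac1{2K}|x-x'| .$$
For any $v$, the map $x\mapsto G_{\lambda(x)}^{-1}(v)$ is a contraction, and its fixed point is a preimage of $v$. The last two claims follow from $G_0=\mathrm{id}$. ∎

We next compare $G$ with a map that does not involve the secret. Define
$$\tilde G(a,y,s)=(a,y,\tilde u),\qquad\text{where }(\tilde b,\tilde u)=\Xi_{\lambda(x)}(0,s).$$
The map $\tilde G$ does not depend on $\kappa^\star$, and it can be computed with $\mathcal O(n\log n)$ evaluations of $g$. Call $x=(a,y,s)$ **regular** if both of the following hold:

- **(R1)** The vector $y_{pj}/(2Br_j)+\kappa_j^\star$ is good for all $p$ and $j$.
- **(R2)** The computation of $\Phi(s)$ does not evaluate $g$ at an $\epsilon_0$-fixed point.

**Proposition 5.2.** *Let $\delta=5K^2Br_h=n^{\mathcal O(1)}4^{-n}$. Every regular point $x$ satisfies*
$$|G(x)-\tilde G(x)|\le\delta\qquad\text{and}\qquad|G(x)-x^\circ|\ge2-\delta .$$

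*Proof.* Write $\lambda=\lambda(x)$ and consider (4) with $b=0$. For an active level $j$ we have $|\Phi^{(j)}(s)|\le r_j/16\le\lambda$. This part of $\Phi(s)$ is therefore not clipped, and
$$\kappa_j(\hat b)=Rw_g(s_{1j}/r_j,\dots,s_{qj}/r_j).$$
By (R2) and Lemma 4.3, the hypotheses of Lemma 4.2(ii) hold. Thus $|\tilde b|\le r_h$, and each $\tilde u_p$ encodes a number at amplitude $\lambda$.

If $|x|\ge2B$, then $G(x)=\tilde G(x)=x$. Otherwise (R1) and Lemma 4.2(ii) show that the vector $b$ in (5) satisfies $|b|\le2Br_h$. Lipschitz continuity of $\Xi_\lambda$ gives
$$|u-\tilde u|\le2KBr_h,\qquad|b'-b|\le|b'-\tilde b|+|\tilde b|+|b|\le5KBr_h .$$
Since $W^{-1}(b,y')=(a,y)$ and $W^{-1}$ is $K$-Lipschitz, the first claim follows.

For the second claim, $|x|>B$ implies $|G(x)-x^\circ|\ge B-K-16\ge3$. If $|x|\le B$, then $\lambda=1$ and level $1$ is active. So more than half of the coordinates of $\tilde u_{11}$ lie within $1$ of $t+16\mathbb Z$, for some $t$.

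If $|\tilde G(x)-x^\circ|\le2$, then more than half of the numbers $16i/m$ would lie within $3$ of $t+16\mathbb Z$. At most $3m/8+1\le m/2$ of them do. Hence $|\tilde G(x)-x^\circ|>2$, and the first claim completes the proof. ∎

## 6 The lower bound

**Theorem 6.1.** *There are absolute constants $C,c>0$ with the following property. For every large $n$ there are a dimension $d\le n^C$ and a family $\mathcal F_n$ of bijections of $\mathbb R^d$ such that:*

(i) *Every $F\in\mathcal F_n$ satisfies (1) with $\tau=n^{-C}$ and has its zero in the unit ball. In particular, Assumption 3.1 holds with $A=0$, $L=1$ and $\rho=-n^C$.*

(ii) *For every randomized algorithm that makes at most $2^{cn}$ calls of precision $n$, there is $F\in\mathcal F_n$ on which its output $\hat z\in\mathbb R^d$ satisfies*
$$\Pr\big[\|F\hat z\|\le n^{-C}\big]\le2^{-cn}.$$

*Proof.* **The family.** We first adjust $G$ so that it agrees exactly with $\tilde G$ on the set $\Gamma$ of regular points of $2^{-n}\mathbb Z^d$. Let
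$$P(x)=\sum_{x'\in\Gamma}\big(\tilde G(x')-G(x')\big)\big(1-2^{n+1}|x-x'|\big)_+,\qquad F_0=G+P-x^\circ .$$
The supports of the summands have disjoint interiors. By Proposition 5.2, $|P|\le\delta$ and $P$ is $2^{n+1}\delta$-Lipschitz. For large $n$ we have $2^{n+1}\delta\le1/(4K)$, so Proposition 5.1 gives
$$\tfrac1{4K}|x-x'|\le|F_0(x)-F_0(x')|\le2K|x-x'| .$$
The map $F_0$ is onto, because $x\mapsto G^{-1}(v+x^\circ-P(x))$ is a contraction for every $v$. For $|x|\ge2B+1$ we have $F_0(x)=x-x^\circ$. At every regular point,
$$|F_0(x)-(\tilde G(x)-x^\circ)|\le2\delta\qquad\text{and}\qquad|F_0(x)|>1. \tag{6}$$
The first difference vanishes on $\Gamma$.

Put $M=\lceil\sqrt d\,(2B+1)\rceil$ and $\beta=1/(2K\sqrt d)$. Let $\mathcal F_n$ consist of the operators
$$Fz=\tfrac\beta M\,F_0(Mz)$$
as $g$ and $\kappa^\star$ vary. They satisfy (1) with $\tau=1/(8K^2d)$, and their zeros lie in the unit ball. Choosing $C$ with $n^C\ge\max\{8K^2d,M/\beta\}$ proves (i).

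Since $M$ is an integer and $M/\beta\ge1$, a call of precision $n$ to $F$ amounts to a call of precision $n$ to $F_0$. Moreover, $\|F\hat z\|\le n^{-C}$ implies $|F_0(M\hat z)|\le1$. It therefore suffices to consider algorithms that call $F_0$ and seek a point with $|F_0|\le1$.

**The reduction.** Let $c=c_0/4$. Suppose an algorithm makes $N\le2^{cn}$ calls and succeeds with probability greater than $2^{-cn}$ for every $g$ and $\kappa^\star$. We count its output as one more query.

Fix $g$ and draw $\kappa^\star$ uniformly. We compare the *real run*, which uses $F_0$, with the *simulated run*, which uses $\tilde G-x^\circ$.

At a regular point, a fixed-precision call returns the same answer in both runs. By (6), a stochastic call returns Gaussian vectors whose means differ by at most $2\sqrt d\,\delta$ in Euclidean norm. Their total variation distance is thus at most $\sqrt d\,\delta\,2^n=n^{\mathcal O(1)}2^{-n}$.

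We can therefore couple the runs so that, except with probability $Nn^{\mathcal O(1)}2^{-n}$, their queries agree up to and including the first one that is not regular. By (6), the output of a successful real run is not regular. So the simulated run contains a nonregular query with probability at least $2^{-cn}-Nn^{\mathcal O(1)}2^{-n}$.

The simulated run is independent of $\kappa^\star$. For a fixed query and a fixed block in (R1), the $m$ coordinates independently fall within $\eta$ of $\mathbb Z+\frac12$, each with probability $2\eta$. Hence some simulated query violates (R1) with probability at most
$$(N+1)\,qh\,2^m(2\eta)^{m/2}\le(N+1)\,qh\,2^{-m}.$$
For large $n$, it follows that the simulated run violates (R2) with probability at least $2^{-cn-1}$. In that case it has found an $\epsilon_0$-fixed point of $g$.

This holds for every $g\in\mathcal G_n$, and success can be recognized. Repeating the simulation $\lceil2^{cn+1}\rceil$ times finds an $\epsilon_0$-fixed point with probability at least $1/2$. It uses $2^{2cn}n^{\mathcal O(1)}<2^{c_0n}$ evaluations of $g$, which contradicts Fact 3.4. ∎

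*Remark 6.2.* A direct sum with the identity extends Theorem 6.1 to every larger dimension. Taking $n=\lceil\log_2^2d\rceil$ then shows that superpolynomially many calls in $d$ are needed already when $|\rho|L$ and the inverse accuracy are polylogarithmic in $d$. This holds for any inverse-polynomial noise level.

The theorem also rules out efficient inner solvers for the proximal step.

**Corollary 6.3.** *Let $n$ be large and $\gamma=3n^C$. No randomized routine with at most $2^{cn/2}$ calls of precision $n$ can, for every $F\in\mathcal F_n$ and every input $z$, return with probability at least $1/2$ a point $z^+$ such that*
$$\|z^+-J_{\gamma F}(z)\|\le\tfrac18\|z-J_{\gamma F}(z)\| .$$

*Proof.* By (2), such a point satisfies $\|z^+-z^\star\|\le\frac{11}{16}\|z-z^\star\|$. Starting from the origin, $\mathcal O(\log n)$ consecutive successes give a residual of at most $n^{-C}$. This happens with probability $n^{-\mathcal O(1)}>2^{-cn}$ and uses fewer than $2^{cn}$ calls, contradicting Theorem 6.1. ∎

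## 7 Constraints and games

**Corollary 7.1.** *The lower bound of Theorem 6.1, for calls of precision $n$, also holds in the following settings.*

(i) *Finding $z$ with $\operatorname{dist}(0,Sz)\le n^{-C}$, where $S=F+\mathcal N_{\mathcal X}$ and $\mathcal N_{\mathcal X}$ is the normal cone of any closed convex set $\mathcal X$ containing the unit ball. Assumption 3.1 holds with $L=1$ and $\rho=-n^C$.*

(ii) *Finding a point with residual at most $n^{-C}/2$ in the two-player game with losses*
$$\varphi_1(x,y)=\tfrac12\|x-y+Fy\|^2,\qquad\varphi_2(x,y)=\tfrac12\|y-x\|^2,$$
*where calls are made to the operator $(\nabla_x\varphi_1,\nabla_y\varphi_2)$. Assumption 3.1 holds with $L=3$ and $\rho=-3n^C$.*

The proof is in Appendix B.

## 8 Tightness

The bound has the right form up to the power of $n$ in the exponent. Searching a net of the unit ball, with averaging to remove the noise when $\sigma\le1$, solves our instances with $2^{n^{\mathcal O(1)}}$ calls.

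Rapid variation of the Jacobian is essential within the class of Example 3.2. Suppose the Jacobian is $H$-Lipschitz and $\|Fz\|\le1$. A Newton step damped by $\alpha=\min\{1,\tau^2/H\}$ then multiplies the residual by at most $1-\alpha/2$. Finite differences approximate this step, so polynomial $H$ gives polynomial complexity.

Our result falls short of a complete answer to (⋆) in two respects. First, $G$ and $\tilde G$ differ by an exponentially small amount that depends on the secret. Exact evaluations at points of unlimited precision may detect this difference, and we prove nothing in that model. Second, $|\rho|L$ grows with $n$, so we do not show that hardness begins at $|\rho|L=1$. We also make no claim about the subclass of min-max gradient operators.

## 9 Conclusion

For $|\rho|L<1$, operator evaluations can imitate proximal steps efficiently. We have shown that, with noise or fixed precision, this does not extend to general $\rho$. When $|\rho|L$ is polynomial in the dimension, a logarithmic number of proximal steps can accomplish what takes exponentially many evaluations. Uniqueness of the solution, a global error bound and a Lipschitz inverse do not prevent this.

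It remains open whether the same holds for exact evaluations of unlimited precision, and whether each fixed value of $|\rho|L>1$ admits an algorithm that is polynomial in the dimension.

# Appendix

## A Proofs for Section 4 (Construction of the hard instances)

### A.1 Proof of Lemma 4.1

Suppose $u$ encodes $t$ at amplitude $\lambda$, and $u'$ encodes $t'$ at amplitude $\lambda'$. We claim that
$$\Delta:=|t-t'|\le3\max\{|\lambda-\lambda'|,|u-u'|\}+r_h. \tag{7}$$
Assume $\lambda\le\lambda'$ and $\Delta>r_h$. If $\lambda'\ge2\lambda$, then $\Delta\le\lambda+\lambda'\le3(\lambda'-\lambda)$.

Otherwise $\Delta<3\lambda$. Since $r_h<\Delta\le2$, there is a level $j$ with $r_j/4<\Delta\le r_j/2$. It is active at both amplitudes, because $r_j<12\lambda$. Two majorities intersect, so some coordinate of $u_j-u'_j$ lies within $r_j/8$ of $t-t'+r_j\mathbb Z$. Hence
$$|u-u'|\ge\Delta-r_j/8\ge\Delta/2,$$
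which proves (7).

Define
$$D_0(\lambda,u)=\inf\big\{t'+3\max\{|\lambda-\lambda'|,|u-u'|\}\big\},$$
where the infimum is over all triples such that $u'$ encodes $t'$ at amplitude $\lambda'$. This function is finite and $3$-Lipschitz. If $u$ encodes $t$ at amplitude $\lambda$, then (7) gives $t-r_h\le D_0(\lambda,u)\le t$. The function $D(\lambda,u)=[D_0(\lambda,u)]_\lambda$ has the required properties. ∎

### A.2 Proof of Lemma 4.2

(i) The map (3) is a composition of three maps. The first keeps $b$ and replaces $s_{pj}$ by
$$(1-\theta_j)s_{pj}+\theta_jr_j\psi(s_{pj}/r_j+\kappa_j).$$
The other two are the shears that add $[b_p]_\lambda\mathbf 1$ and subtract $D(\lambda,u_p)$. All three are the identity at $\lambda=0$, and the shears form tame families.

In the first map, each coordinate is an increasing function of its own input, with slopes in $[1/8,1/\eta]$. It is $1/\eta$-Lipschitz in $r_j\kappa_j$. It is $24$-Lipschitz in $\lambda$, because $\theta_j$ is $16/r_j$-Lipschitz and
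$$|r_j\psi(s_{pj}/r_j+\kappa_j)-s_{pj}|\le\tfrac32r_j .$$
Its inverse is therefore $8$-Lipschitz in the coordinate, with Lipschitz constants in the parameters at most eight times those above. Since $b$ is unchanged by this map, the argument also covers shifts that depend on $b$.

(ii) At an active level we have $\theta_j=1$, and $[b_p]_\lambda=b_p$ by assumption. By goodness, more than half of the coordinates of $u_{pj}$ lie within $r_j/16$ of $b_p+r_j\mathbb Z$. So $u_p$ encodes $b_p$, and Lemma 4.1 gives $|b'_p|\le r_h$. ∎

### A.3 Proof of Lemma 4.3

Let $\ell=2q$, and let $T$ be the least integer with $(1-\epsilon_0/8)^T<1/\ell$. Then $T=\mathcal O(\log n)$. Set
$$\nu_k=\tfrac12(\epsilon_0/8)^k,\qquad\alpha=2^{-16}/n,\qquad\eta=\alpha\nu_T/4 .$$
Thus $n^{-\mathcal O(1)}\le\eta\le1/32$.

We show that the unsuitable values of $w$ lie in at most $\ell$ small balls. We then use $g$ repeatedly to move away from those balls.

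**Step 1: the matrix.** We claim that there is $R$ with $|Rw|\le|w|/8$ such that
$$\#\{i:|(Rw)_i|\le\alpha|w|\}<m/6\qquad\text{for all }w\ne0. \tag{8}$$

Let $R_0$ have independent entries that are uniform on $[-1,1]$, and fix $w$ with $|w|=1$. Each row satisfies $|(R_0w)_i|\le2^{-12}$ with probability at most $2^{-12}$. So at least $m/6$ rows do so with probability at most $2^m2^{-12m/6}=2^{-m}$.

The unit sphere of the maximum norm has a net of mesh $2^{-13}/n$ and size $n^{\mathcal O(n)}$. Since $m=n^2$, some $R_0$ avoids this event at every point of the net. Passing to a nearest net point changes each $(R_0w)_i$ by at most $2^{-13}$. Hence $R=R_0/(8n)$ satisfies (8).

**Step 2: short lists.** For $s_p\in\mathbb R^m$, let $O(s_p)$ be the set of $w\in[-1,1]^n$ such that at least $m/2$ coordinates of $s_p+Rw$ are within $2\eta$ of $\mathbb Z+\frac12$.

Among any three subsets of $\{1,\dots,m\}$ of size at least $m/2$, two share at least $m/6$ elements. So among any three points of $O(s_p)$ there are two, $w$ and $w'$, such that at least $m/6$ coordinates of $R(w-w')$ lie within $4\eta$ of $\mathbb Z$. Since $|R(w-w')|\le1/4$, these coordinates have absolute value at most $4\eta=\alpha\nu_T$. By (8), $|w-w'|\le\nu_T$.

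It follows that $O(s_p)$ is covered by two balls of radius $\nu_T$. For each grid point $\hat s\in\eta\mathbb Z^{qm}$ we can therefore fix a list of exactly $\ell$ centers in $[-1,1]^n$, with repetitions allowed, whose balls of radius $\nu_T$ cover $\bigcup_pO(\hat s_p)$.

**Step 3: a Lipschitz family of measures.** Given $s=(s_1,\dots,s_q)$, round each coordinate independently and without bias to an adjacent multiple of $\eta$. Call the result $\hat s$, and pick a uniformly random entry of its list. Let $\mu_s$ be the law of this entry. It is finitely supported and does not depend on $g$. Coupling the roundings coordinate by coordinate gives
$$\|\mu_s-\mu_{s'}\|_1\le\frac{2qm}\eta\,|s-s'| . \tag{9}$$

Suppose $w\in[-1,1]^n$ and some $s_p+Rw$ is not good. Then $w\in O(\hat s_p)$ for every possible rounding $\hat s$. Consequently,
$$\mu_s\big(\{\xi:|\xi-w|\le\nu_T\}\big)\ge1/\ell . \tag{10}$$

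**Step 4: the selection rule.** Start from $w_0=0$. Given $w_k$, define
$$\omega_k(\xi)=\exp\Big(-\big(|\xi-w_k|/\nu_k-2\big)_+\Big),\qquad Z_k=\int\omega_k\,d\mu_s,$$
and, for $k<T$,
$$x_k=\frac1{\max\{Z_k,1/\ell\}}\int\Big[\frac{\xi-w_k}{\nu_k}\Big]_1\,\omega_k(\xi)\,d\mu_s(\xi),\qquad w_{k+1}=w_k+\nu_k\,g(x_k).$$
Set $w_g(s)=w_T$. We have $|x_k|\le1$ and $|w_T|\le\sum_k\nu_k\le1$, and the rule evaluates $g$ exactly $T$ times.

**Step 5: the rule is tame.** If $w_k$ moves at unit speed, then $\log\omega_k$ and the clipped vector both change at rate at most $1/\nu_k$. The integral defining $x_k$ has norm at most $Z_k$ and changes at rate at most $2Z_k/\nu_k$. The number $Z_k$ changes at rate at most $Z_k/\nu_k$. Hence $x_k$ is $3/\nu_k$-Lipschitz in $w_k$.

Both integrands are bounded by one, so $x_k$ is also $2\ell$-Lipschitz in $\mu_s$ for the norm $\|\cdot\|_1$. Let $\Lambda_k$ be the Lipschitz constant of $w_k$ as a function of $\mu_s$. Then
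$$\Lambda_0=0,\qquad\Lambda_{k+1}\le(1+3L_0)\Lambda_k+2\ell L_0 .$$
Since $T=\mathcal O(\log n)$, we obtain $\Lambda_T=n^{\mathcal O(1)}$. Together with (9), this shows that $w_g$ is tame.

**Step 6: the rule succeeds.** Suppose that no $x_k$ is an $\epsilon_0$-fixed point. Fix $k<T$, and write $e=|\xi-w_{k+1}|/\nu_k$. Then
$$\omega_k(\xi)\ge\exp\big(-(e-1)_+\big),\qquad\omega_{k+1}(\xi)=\exp\big(-(8e/\epsilon_0-2)_+\big).$$
There are two cases.

- If $e<\epsilon_0/2$, then $\omega_{k+1}(\xi)\le1=\omega_k(\xi)$.
- If $e\ge\epsilon_0/2$, then $8e/\epsilon_0-2\ge\max\{2,4e\}\ge(e-1)_++1$. Hence $\omega_{k+1}(\xi)\le\omega_k(\xi)/2$.

Let $\pi$ be the fraction of $Z_k$ contributed by the second case. We have shown that
$$Z_{k+1}\le(1-\pi/2)Z_k .$$
In particular, $Z_k$ is nonincreasing.

If $Z_k\ge1/\ell$, then $x_k$ is a weighted mean of the clipped vectors. Each of these is within $\min\{e,2\}$ of $g(x_k)$. Therefore
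$$\epsilon_0<|x_k-g(x_k)|\le\epsilon_0/2+2\pi ,$$
which gives $Z_{k+1}\le(1-\epsilon_0/8)Z_k$.

Since $Z_0\le1$, the choice of $T$ forces $Z_T<1/\ell$. As $\omega_T=1$ on the ball of radius $\nu_T$ around $w_T$, inequality (10) fails at $w=w_T$. Thus every $s_p+Rw_T$ is good. ∎

## B Proofs for Section 7 (Constraints and games)

*Proof of Corollary 7.1.* (i) For $\|u\|\ge1$, the construction gives $Fu=\beta(u-x^\circ/M)$ and $\|Fu\|>n^{-C}$.

Let $z\in\mathcal X$ and $\xi\in\mathcal N_{\mathcal X}(z)$, and put $u=z+\xi/\beta$. If $\xi\ne0$, then both $z$ and $u$ have norm at least one. So in all cases $Fz+\xi=Fu$ and $z=\Pi_{\mathcal X}(u)$, where $\Pi_{\mathcal X}$ is the Euclidean projection. Every $u\in\mathbb R^d$ arises in this way, and hence
$$S^{-1}=\Pi_{\mathcal X}\circ F^{-1}.$$
This map is $n^C$-Lipschitz and defined everywhere, so Assumption 3.1 follows as in Example 3.2.

If $\|Fz+\xi\|\le n^{-C}$, then $\|u\|<1$ and so $\xi=0$. An approximate solution of the constrained problem is therefore an approximate zero of $F$.

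(ii) The game operator is $\hat F(x,y)=(x-y+Fy,\;y-x)$, which is $3$-Lipschitz. The equation $\hat F(x,y)=(v_1,v_2)$ has the unique solution
$$y=F^{-1}(v_1+v_2),\qquad x=y-v_2 .$$
So $\hat F^{-1}$ is $3n^C$-Lipschitz, which gives Assumption 3.1.

A call of precision $n$ to $\hat F$ can be simulated by one such call to $F$, with independent noise added to the second component in the stochastic case. Finally, $\|Fy\|\le\sqrt2\,\|\hat F(x,y)\|$, so Theorem 6.1 applies. ∎
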